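\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[a4paper,margin=2cm]{geometry}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\smallskip{\sc #1.}\ }

\begin{document}

\title{Optimal random sample sizes in limit theorems for maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract:} We study maxima of i.i.d. observations whose number $N$ is random, independent of the observations, and has a law that may be adapted to theirs. For normal observations the uniform distance to the Gumbel family has order $1/\log n$ if $N=n$ or $N$ is Poisson with mean $n$. We prove that its infimum has exact order $n^{-1}\log^{7/2}n$ under the constraint $\E N\le n$, and $n^{-1/2}\log^{7/4}n$ under the constraint $N\le n$. The optimal exponents are found for analytic Weibull-type tails with shape parameter $p\ne1$ and, if $p>1$, for max-compound Cox processes with an asymptotically linear leading process. We also show that a sample size asymptotic to $n$ can always remove a continuous leading error term of the Poisson case if and only if the extreme value index lies in $(-1,1]$.
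}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random variables (r.v.'s) with a common distribution function (d.f.) $F$. By a {\it sample size} we mean a nonnegative integer-valued r.v. $N$ independent of this sequence. Put $M_N=\max_{k\le N}X_k$, $M_0=-\infty$. The limit theory of $M_N$ goes back to \cite{Berman,BN}; see \cite{Galambos}. Korolev, Sokolov and Gorshenin \cite{KSG} estimated the rate of convergence when $N$ is a value of a Cox process. They pointed out that a Poisson size may lead to the classical limit law faster than a non-random one, and suggested that it is in a sense ideal. Here we ask which sample size is really the best, and how much can be gained by using it.

The gain from a Poisson size is small, because $|F^n-e^{n(F-1)}|\le1/n$. In particular, it does not affect the slow convergence of normal maxima, whose best rate is $1/\log n$ by the theorem of Hall \cite{Hall79} (see \cite{MaTian} for recent refinements). The known remedies change the approximating law \cite{Cohen} or transform the maximum \cite{Hall80,ZhuXiao}, and the cited papers obtain the rates $\log^{-2}n$ and $\log^{-3}n$. Rates for mixed Poisson sizes have been studied with the mixing law regarded as given \cite{KSG,Buhai}. We know of no earlier work in which the rate is optimized over the law of $N$.

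We keep the classical limit law and the linear normalization, and show that the choice of the law of $N$ alone removes the logarithmic barrier. For normal observations the results are as follows.
\begin{itemize}
\item The least error has exact order $n^{-1}\log^{7/2}n$ if $\E N\le n$, and this order is attained by a mixed Poisson size. If $N\le n$, the exact order is $n^{-1/2}\log^{7/4}n$.
\item If it is only required that $N_n/n\to1$ in probability, the error can be made smaller than $\exp\{-n^{\eps_n}\}$ for any given $\eps_n\to0$, but not for a constant $\eps_n>0$.
\item A single Cox process with $N(t)/t\to1$ in probability can provide the rate $t^{-\gamma}$ for any $\gamma<2$. No counting process with this property provides it for $\gamma>2$.
\end{itemize}
These are special cases of theorems on analytic tails of Weibull type. The sample sizes that we construct depend on $F$ and are strongly skewed (see Remark 1).

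The starting point is the known fact that a positive stable power mixture of a Gumbel law is a Gumbel law with a larger scale \cite{Hougaard,Crowder,FNR}. We use the jumps of an almost degenerate stable-like law to absorb the deviation of $F$ from an exponential tail. The logarithmic factors come from two classical facts on polynomials: Markov's inequality, and the Newman--Rivlin approximation of monomials \cite{NR} in the random walk form given in \cite{SV}.

Section 2 contains the construction of the mixing distribution, and Section 3 contains lower bounds valid for every sample size. In Section 4 they are combined to give the optimal rates under constraints on $N$. Section 5 deals with asymptotically non-random sizes and with max-compound Cox processes. In Section 6 we determine the limit laws for which the Poisson size can always be improved upon.

The symbol $\Longrightarrow$ stands for weak convergence. Positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Let $\Pi$ be a standard Poisson process. If $\Lambda\ge0$ is independent of $\Pi$, then $N=\Pi(\Lambda)$ is {\it mixed Poisson}, and $\PP(M_N\le x)=\E e^{-\Lambda(1-F(x))}$. If $\Lambda(t)$ is a finite, nondecreasing, right-continuous process independent of $\Pi$ with $\Lambda(0)=0$, then $N(t)=\Pi(\Lambda(t))$ is the {\it Cox process} led by $\Lambda(t)$, and $M_{N(t)}$ is a {\it max-compound Cox process}. Let $H_\tau(x)=\exp\{-(1+\tau x)^{-1/\tau}\}$ be the extreme value d.f., with $H_0(x)=\exp\{-e^{-x}\}$. Put
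$$
\Delta(N;a,b)=\sup_x\big|\PP(M_N\le a+bx)-H_\tau(x)\big|,\qquad
\Delta(N)=\inf_{a\in\mathbb R,\,b>0}\Delta(N;a,b).
$$
Everywhere except in Section 6 we take $\tau=0$.

\head{Definition 1} Let $V(y)=\inf\{x:F(x)\ge1-e^{-y}\}$. We call $F$ {\it regular} if $V$ extends analytically to a half-strip $\mathcal S=\{\Re y>y_*,\ |\Im y|<4\}$, $y_*>0$, in which $V'\ne0$. Put $A=V''/V'$. For regular $F$ we use the conditions
\begin{itemize}
\item[$(A_q)$] $|A(y)|\le C(\Re y)^{-q}$ in $\mathcal S$, where $0<q\le1$;
\item[$(W_p)$] $yA(y)\to1/p-1$ as $y\to\infty$ in $\mathcal S$, where $p>0$.
\end{itemize}

For regular $F$ we have $F(V(y))=1-e^{-y}$, $y>y_*$. Under either condition $F$ is attracted to $H_0$ with the constants $a=V(\log n)$, $b=V'(\log n)$. Condition $(W_p)$ implies $(A_1)$ for large $y_*$. It also implies that $V'$ is regularly varying with index $1/p-1$, so that $V(y)\sim pyV'(y)\to\infty$.

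\head{Example 1} Let $F$ have the density $Cx^re^{-cx^p}$ for large $x$. This covers the normal ($p=2$), Weibull, gamma and generalized gamma laws. By the asymptotics of the incomplete gamma function, $Q=-\log(1-F)$ is analytic and equivalent to $cx^p$ in the far part of a sector around the positive half-line. By Cauchy's estimates this equivalence can be differentiated in narrower sectors. Hence $Q((z/c)^{1/p})=z+o(z)$ is invertible there, $V=Q^{-1}$ is analytic in a half-strip, and $yA=-QQ''/(Q')^2\to1/p-1$. Thus $(W_p)$ holds. Replacing $V$ by $e^V$ adds $V'$ to $A$, so the lognormal law satisfies $(A_{1/2})$.

\smallskip

For given $a$ and $b>0$ we write
$$
g(y)=\exp\{(a-V(y))/b\},\qquad \alpha(y)=V'(y)/b=-(\log g(y))'.\eqno(1)
$$
Thus $H_0((x-a)/b)=e^{-g(y)}$ at $x=V(y)$. We shall use Markov's inequality \cite{Rivlin} in the following weakened form: if $P$ is a polynomial of degree at most $d$ and $I$ is an interval, then
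$$
\max_I|P^{(j)}|\le\frac1{j!}\Big(\frac{2d^2}{|I|}\Big)^j\max_I|P|.\eqno(2)
$$

\section{Construction of the mixing distribution}

We have to approximate $e^{-g(-\log u)}$ by a Laplace transform. We first solve a local version of this problem.

\head{Lemma 1} {\it Let $\chi$ be analytic for $|u|\le1/2$ and real for real $u$. Assume that
$$
\chi(0)=0,\qquad|\chi|\le C_0B,\qquad\chi'(0)\ge B,\qquad-\chi''(0)\ge B.
$$
If $B$ is large enough, there is an r.v. $W$ with $0\le W\le CB$ such that
$$
\E e^{-uW}=e^{-\chi(u)+G(u)},\qquad|G(u)|\le e^{-c_1B}\qquad(u\in\mathbb C,\ |u|\le r),
$$
where $G$ is analytic, real for real $u$, and $G(0)=0$. The positive constants $C,c_1,r$ and the threshold for $B$ depend only on $C_0$.}

\head{Proof} Put $m=\chi'(0)$, $k(z)=mz-\chi(z)$ and $v=k''(0)\asymp B$. Choose $h=h(C_0)<1/8$ so that $vh\le B$ and $|k''(z)-v|\le v/10$ for $|z|\le2h$. In this disc
$$
\Re k(x+iy)\le v(0.55x^2-0.45y^2).\eqno(3)
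$$
For $|s|\le S=vh/10$ define the real function
$$
f(s)=\frac1{2\pi i}\int_{-ih}^{ih}e^{k(z)+sz}dz.
$$
For $|x|\le h/8$ let $\Gamma_x$ be the polygonal path with vertices $-ih$, $x-ih$, $x+ih$, $ih$. By (3), the modulus of the integrand is at most $e^{-0.4vh^2}$ on its horizontal parts. The equation $k'(x)+s=0$ has a real root with $|x|\le h/9$. On the vertical part of the corresponding path the exponent differs from $k(x)+sx$ by $-k''(x)y^2/2+O(B|y|^3)$, and the real part of this difference is at most $-0.45vy^2$. By dominated convergence, after the substitution $y=t/\sqrt v$, the vertical part makes a positive contribution for large $B$, uniformly in $s$. Hence $f\ge-e^{-0.4vh^2}$.

For $|u|\le h/20$ we have
$$
\int_{-S}^Se^{-us}f(s)ds=\frac1{2\pi i}\int_{\Gamma_{h/10}}e^{k(z)}\,\frac{e^{S(z-u)}-e^{-S(z-u)}}{z-u}\,dz.
$$
In the term containing $e^{S(z-u)}$ move the path to $\Gamma_{-h/10}$. This produces the residue $e^{k(u)}$. By (3), the two remaining integrals are $O(e^{S|u|-0.004vh^2})$. Since $|k(u)|\le v|u|^2$, for small $r$ and $|u|\le r$ we obtain
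$$
\int_{-S}^Se^{-us}\max\{f(s),0\}ds=e^{k(u)}\big(1+O(e^{-cB})\big).
$$
Let $W-m$ have the density proportional to $\max\{f,0\}$ on $[-S,S]$. Since $S\le B/10<m\le CB$, this r.v. has the required properties. The lemma is proved.

\smallskip

The next theorem shows, roughly, that the Gumbel law can be reproduced on any interval where $\alpha<1$.

\head{Theorem 1} {\it Let $F$ be regular, $0<\beta<1$, $T^{-3/4}\le\eta\le1$, $y_1>y_*$, $y_2\ge y_1+\log2T$, $b>0$ and $a=V(y_1)+b\log T$. Assume that in the rectangle $y_1\le\Re y\le y_2$, $|\Im y|\le\pi$,
\begin{itemize}
\item[\rm(a)] $0\le\Re\alpha\le1$ and $|\Im\alpha|\le1$;
\item[\rm(b)] $\beta\le\Re\alpha\le1-\beta\eta$ if $\Re y\le y_1+\log2T$;
\item[\rm(c)] $|1-\alpha|\le\eta/\beta$ if $\Re y=y_1$.
\end{itemize}
If $T\ge T_0$, there is an r.v. $\Lambda$ such that
$$
Te^{y_1}\le\Lambda\le e^{y_2},\qquad\E\Lambda\le C\delta e^{y_2},\qquad\Delta(\Pi(\Lambda);a,b)\le C\delta,
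$$
where $\delta=g(y_2)+e^{-cT\sqrt\eta}$. The constants $T_0,c,C$ depend only on $\beta$.}

\head{Proof} Put $B=\eta T\in[T^{1/4},T]$, $u_0=e^{y_1-y_2}$ and $\psi(u)=g(y_1-\log u)$ for $u_0\le|u|\le1$, $|\arg u|\le\pi$. Then $\psi(1)=T$ and $d\log\psi/d\log u=\alpha$. By (a), $\psi(v)\ge Tv$ for $u_0\le v\le1$, and $|\psi(u)|\asymp\psi(|u|)$. The argument of $\psi(ve^{i\pi})$ is the integral of $\Re\alpha$ over a vertical segment of length $\pi$. Therefore
$$
\rho(v)=\Im\psi(ve^{i\pi})\ge0,
$$
and (b) gives $\rho(v)\ge cBv$ for $1/(2T)\le v\le1$. By (c), $\psi(z)/z=T+O(B)$ for $|z|=1$.

Apply Cauchy's formula to $\psi(z)/z$ in the slit annulus, and use the identity $u/(v(v+u))=\int_0^\infty(1-e^{-u\lambda})e^{-v\lambda}d\lambda$. For $2u_0\le u\le1/2$ this gives
$$
\psi(u)=Tu+R(u)+\int_0^\infty(1-e^{-u\lambda})\ell(\lambda)d\lambda+O(\psi(u_0)),\eqno(4)
$$
where the last term comes from the inner circle, and
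$$
R(u)=\frac u{2\pi i}\int_{|z|=1}\frac{\psi(z)/z-T}{z-u}dz,\qquad
\ell(\lambda)=\frac1\pi\int_{u_0}^1\rho(v)e^{-\lambda v}dv\ge0.
$$
The function $R$ is analytic and $O(B)$ in the whole disc $|u|\le1/2$. Integration over $[v_1/2,v_1]$, where $v_1=\min\{1,1/\lambda\}$, shows that
$$
\ell(\lambda)\ge2c_0B(1+\lambda)^{-2},\qquad0<\lambda\le T.\eqno(5)
$$

We absorb $R$ by the small jumps. Let $\ell_1(\lambda)=c_0B(1+\lambda)^{-2}{\bf1}(\lambda\le\lambda_0)$ and
$$
\chi(u)=R(u)+\int_0^\infty(1-e^{-u\lambda})\ell_1(\lambda)d\lambda.
$$
The integrals of $\lambda(1+\lambda)^{-2}$ and $\lambda^2(1+\lambda)^{-2}$ diverge at infinity. So $\lambda_0=\lambda_0(\beta)$ can be chosen so that Lemma 1 applies to $\chi$. It yields $W$ and $G(u)=\sum_{j\ge1}G_ju^j$ with $|G_j|\le e^{-c_1B}r^{-j}$.

Next we absorb $G$ by jumps of size up to $T/4$. Let $I=[0,T/4]$ and $d=\lfloor c_2\sqrt{BT}\rfloor$. On real polynomials of degree at most $d$ consider the functional $\mathcal G(P)=\sum_j(-1)^jG_jP^{(j)}(0)$. Inequality (2), applied to a primitive of $P$, gives $\max_I|P|\le CB\int_I|P|$. Applying (2) once more, for small $c_2$ and large $T$ we get
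$$
|\mathcal G(P)|\le\exp\Big\{-c_1B+\frac{8d^2}{rT}\Big\}\max_I|P|\le e^{-c_1B/2}\int_I|P|.
$$
By the Hahn--Banach theorem, $\mathcal G(P)=\int P\sigma$ for some function $\sigma$ supported on $I$ with $|\sigma|\le e^{-c_1B/2}$. Take for $P$ the Taylor polynomial of degree $d$ of $\lambda\mapsto e^{-u\lambda}-1$. Its error on $I$ is at most $(uT/4)^{d+1}/(d+1)!\le2^{-d}e^{uT/2}$, and $\mathcal G(P)=\sum_{j\le d}G_ju^j$. Hence
$$
G(u)=\int_I(e^{-u\lambda}-1)\sigma(\lambda)d\lambda+O(2^{-d}e^{uT/2}),\qquad0\le u\le r/2.\eqno(6)
$$

By (5) and the inequality $B\ge T^{1/4}$, the integrable function $\ell-\ell_1-\sigma$ is nonnegative. Let $J_0$ be a compound Poisson r.v. with this L\'evy density, independent of $W$, and put $Z=T+W+J_0$. By (4) and (6), for $2u_0\le u\le r/2$,
$$
-\log\E e^{-uZ}=\psi(u)+O\big(\psi(u_0)+2^{-d}e^{uT/2}\big).
$$
Both $\psi(u)$ and the left-hand side are at least $Tu$. Hence $|\E e^{-uZ}-e^{-\psi(u)}|\le C\delta$ on this interval. At its ends $e^{-\psi}$ is within $C\delta$ of 1 and of 0, respectively. By monotonicity of d.f.'s, $\Delta(\Pi(e^{y_1}Z);a,b)\le C\delta$.

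Finally, put $\Lambda=\min\{e^{y_1}Z,e^{y_2}\}$. Both $\PP(\Lambda\ne e^{y_1}Z)$ and $e^{-y_2}\E\Lambda$ are at most $2(1-\E e^{-u_0Z})\le C\delta$. The theorem is proved.

\smallskip

In Section 5 we shall need one more property of $Z$. It can be coupled with a compound Poisson r.v. $J$ with L\'evy density $\ell$ so that
$$
\PP(|Z-T-J|>CB)\le e^{-cB}.\eqno(7)
$$
Indeed, $W\le CB$, the term $\sigma$ changes the jumps with probability at most $\int|\sigma|\le Te^{-c_1B/2}$, and $\ell_1$ accounts for a Poisson number, with mean at most $c_0B$, of jumps bounded by $\lambda_0$.

\section{Lower bounds for an arbitrary sample size}

In this section $(W_p)$ holds with $p\ne1$. For a general $N$ it is convenient to replace $V$ by
$$
\widetilde V(y)=V\big(-\log(1-\exp\{-e^{-y}\})\big).
$$
The inner function is $y+O(e^{-\Re y})$. So $\widetilde V$ satisfies $(W_p)$ in a slightly narrower half-strip, and on the real line
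$$
\widetilde V=V+O(e^{-y}V'),\qquad\widetilde V'=V'\cdot(1+O(e^{-y})).\eqno(8)
$$
{\it In this section, and whenever its lemmas are applied, $g$, $\alpha$ and $A$ are built from $\widetilde V$.} With $L(u)=\E e^{-uN}$ and $\delta=\Delta(N;a,b)$ we then have
$$
|L(e^{-y})-e^{-g(y)}|\le\delta.\eqno(9)
$$
Put $\nu=|1-1/p|/2$. Fix $y_0$ so large that for $y\ge y_0-1$ both $V$ and $\widetilde V$ are positive and satisfy $|yA(y)-(1/p-1)|\le\nu$.

\head{Lemma 2} {\it Let $y\ge y_0$ and $0<\zeta<1$.
\begin{itemize}
\item[\rm(i)] If the mean of $\alpha$ over $[y-\log2,y]$ is at least $1+\zeta$, then $3\delta\ge e^{-2g(y)}(1-e^{-\zeta g(y)})$.
\item[\rm(ii)] If $N\le e^y$ and $\alpha\le1-\zeta$ on $[y,y+\log(2/\zeta)]$, then $\delta\ge c\zeta^2\min\{1,g(y)\}$.
\item[\rm(iii)] $g(y)\ge e^{-y}/2-2\delta$.
\end{itemize}}

\head{Proof} (i) We have $g(y-\log2)\ge(2+\zeta)g(y)$, whereas $L(2u)\ge L(u)^2$. It remains to use (9).

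(ii) Let $u=\zeta e^{-y}/2$. Since $1+e^{-uN}\ge2-\zeta/2$, we have $1-L(2u)\ge(2-\zeta/2)(1-L(u))$. Put $g_1=g(-\log u)\ge\zeta g(y)/2$ and $g_2=g(-\log2u)\le(2-\zeta)g_1$. By concavity, $1-e^{-g_2}\le(2-\zeta)(1-e^{-g_1})$. Now (9) gives $3\delta\ge\zeta(1-e^{-g_1})/2$.

(iii) Since $\PP(N=0)\le\delta$, we have $g(y)+\delta\ge1-L(e^{-y})\ge(1-\delta)e^{-y}/2$. The lemma is proved.

\smallskip

The following bound is the counterpart of the term $e^{-cT\sqrt\eta}$ in Theorem 1.

\head{Lemma 3} {\it Let $p>1$, let $y_1$ be large enough, $\alpha(y_1)=1$ and $T=g(y_1)\ge\sqrt{y_1}$. Then
$$
\delta\ge\exp\big\{-C\big(T/\sqrt{y_1}+\sqrt{T\log T}\,\big)\big\},
$$
where $C$ depends only on $F$.}

\head{Proof} Put $\eps=1/y_1$, $B=\eps T+\log T\le T$ and $\psi(u)=g(y_1-\log u)$. In the half-disc $0<|u|\le24$, $\Re u\ge0$, condition $(W_p)$ and the decrease of $\alpha$ on the real line give $|\alpha(y_1-\log u)-1|\le C\eps(1+|\log|u||)$. Hence
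$$
\log\frac{\psi(u)}{Tu}=O\big(\eps(1+\log^2|u|)\big).
$$
It follows that $|\psi(u)-Tu|\le C\eps T$ for $|u|\ge\eps$. The same holds for $|u|<\eps$, because there $|\psi(u)|\le C\psi(\eps)$. Thus $\Theta(u)=e^{Tu-\psi(u)}$ satisfies $e^{-CB}\le|\Theta|\le e^{CB}$ in the half-disc. Moreover,
$$
u^2\psi''(u)=\psi\alpha(\alpha-1-A)\ge c\eps T,\qquad1\le u\le3.\eqno(10)
$$

Let $m=\lceil T/2\rceil$. Define a linear functional on polynomials of degree at most $4m$ by $\mathcal L(x^j)=\theta_j=\Theta((j+1)/T)$. For $Q(x)=x^m-\omega x^{2m}$, where $\omega=\theta_{3m}/\theta_{4m}\le e^{CB}$, inequality (10) gives
$$
\mathcal L(Q^2)=\theta_{2m}\Big(1-\frac{\theta_{3m}^2}{\theta_{2m}\theta_{4m}}\Big)\le-c\eps T\theta_{2m}\le-e^{-CB}.\eqno(11)
$$
We show that $\mathcal L$ is also negative on the square of a polynomial of degree $O(\sqrt{BT})$.

Let $P=\sum P_jx^j$ have degree $k\le4m$, and let $|P|\le1$ on $[-1,1]$. By Cauchy's formula for the half-disc $|z|\le24T$, $\Re z\ge0$,
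$$
\mathcal L(P)=\frac1{2\pi i}\oint\Theta(z/T)K(z)dz,\qquad K(z)=\sum_j\frac{P_j}{z-1-j}.
$$
On the imaginary axis $K(z)=-\int_0^1x^{-z}P(x)dx$, so $|K|\le1$. On the arc we use the partial fraction identity
$$
K(z)=\sum_{l=0}^k\frac{P^{(l)}(1)}{(z-1)(z-2)\cdots(z-1-l)}.
$$
Every factor in the denominators has modulus at least $12T$, and $|P^{(l)}(1)|\le k^{2l}/l!$ by (2). Consequently,
$$
|\mathcal L(P)|\le\exp\{CB+k^2/(12T)\}.\eqno(12)
$$

Let $\mathcal T_j$ be the Chebyshev polynomials and $S_k$ the simple symmetric random walk. The substitution $x=\cos\varphi$ shows that $x^k=\E\mathcal T_{|S_k|}(x)$. By Hoeffding's inequality, $Q=\sum_{j\le2m}q_j\mathcal T_j$ with $|q_j|\le2(1+\omega)e^{-j^2/(3T)}$. Together with (12) this gives
$$
|q_iq_j\mathcal L(\mathcal T_i\mathcal T_j)|\le\exp\{CB-(i^2+j^2)/(6T)\}.
$$
Let $Q_d=\sum_{j\le d}q_j\mathcal T_j$, where $d=\min\{2m,\lceil C_1\sqrt{BT}\rceil\}$. If $C_1$ is large, the last bound and (11) imply $\mathcal L(Q_d^2)\le-e^{-CB}$.

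On the other hand, for $\xi=\exp\{1-Ne^{-y_1}/T\}$ inequality (9) gives $|\E\xi^{j+1}-\theta_j|\le e^{j+1}\delta$. The moduli of the coefficients of $\mathcal T_j$ sum to at most $3^j$. Therefore
$$
0\le\E\,\xi Q_d(\xi)^2\le\mathcal L(Q_d^2)+\delta e^{C(d+B)}.
$$
Since $B\le\sqrt{BT}$, we obtain $\delta\ge e^{-C\sqrt{BT}}$. The lemma is proved.

\section{Optimal convergence rates under constraints on the sample size}

Denote
$$
\Delta_n=\inf\{\Delta(N):N\le n\},\qquad\Delta_n^*=\inf\{\Delta(N):\E N\le n\},
$$
$$
\kappa=\begin{cases}p,&0<p<1,\\(1-1/p)^{p-1},&p>1,\end{cases}\qquad
D(y)=\max_{y_0\le s\le y}\frac{V(y)-V(s)}{V'(s)}.
$$

\head{Theorem 2} {\it Let $(W_p)$ hold with $p\ne1$. Then $\Delta_n=n^{-\kappa+o(1)}$ as $n\to\infty$. If $p>1$, then, more precisely,}
$$
\Delta_n\asymp(\log n)^{3/2}e^{-D(\log n)}.
$$

\head{Proof} Write $y=\log n$. In proving the lower bounds we may assume that $N\le n$ and $\delta=\Delta(N;a,b)\le n^{-\kappa/2}$. Then $g(y_0)\ge c_*=e^{-y_0}/4$ by Lemma 2(iii).

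{\it The function $D$ for $p>1$.} By regular variation, for $s=xy$ the ratio in the definition of $D$ is $y[p(x^{1-1/p}-x)+o(1)]$, uniformly for $x$ bounded away from zero. For small $x$ we use the bound
$$
\frac{V(y)-V(s)}{V'(s)}\le\int_0^y(s/t)^\nu dt\le2x^\nu y,\eqno(13)
$$
which is also valid for $\widetilde V$. Hence $D(y)\sim\kappa y$, and the maximum is attained at a point $s\sim(1-1/p)^py$.

{\it Upper bound for $p>1$.} In Theorem 1 let $y_1$ be this point, and put
$$
y_2=y-1,\qquad\eta=K_1/y,\qquad b=(1+\eta)V'(y_1),\qquad T=K_2y^{3/2}.
$$
The function $V'$ decreases on the real line, and $V'(z)=V'(\Re z)(1+O(1/y))$ in the rectangle. So (a)--(c) hold with $\beta=1/3$ if the constant $K_1$ is large. If $K_2$ is large, then $e^{-cT\sqrt\eta}\le1/n$. Furthermore,
$$
g(y_2)=T\exp\Big\{-\frac{D(y)+O(1)}{1+\eta}\Big\}\asymp y^{3/2}e^{-D(y)}.
$$
Since $\Lambda\le n/e$, the passage from $\Pi(\Lambda)$ to $\min\{\Pi(\Lambda),n\}$ adds at most $e^{-cn}$ to the error.

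{\it Lower bound for $p>1$.} Now $\alpha$ decreases to zero. Let $y_1$ be the least $s\ge y_0$ with $\alpha(s)\le1$, and let $T=g(y_1)$. If $y_1=y_0$, then $T\ge c_*$. If $y_1>y_0$, then Lemma 2(i) applies with $\zeta=c/y$ at every $s\in[y_0,\min\{y_1,y\}]$. Since $\delta\le n^{-\kappa/2}$, it shows that $g(s)\notin[c_*,\kappa y/8]$. By continuity, $g>\kappa y/8$ on this whole interval. But $L(1/n)\ge1/e$ implies $g(y)\le2$. So in this case $y_1<y$ and $T>\kappa y/8$.

In both cases put $y_2=\max\{y,(1+\kappa/4)y_1\}$. To the right of $y_2$ we have $\alpha\le(1+\kappa/4)^{-\nu}$. Since $\delta\to0$, Lemma 2(ii) gives
$$
\delta\ge cg(y_2)\ge cT\exp\Big\{-\frac{\widetilde V(y_2)-\widetilde V(y_1)}{\widetilde V'(y_1)}\Big\}.\eqno(14)
$$
If $y_2>y$, the fraction in (14) is at most $y_2-y_1\le\kappa y/4$, which contradicts the assumption on $\delta$. So $y_2=y$. In the same way (13) shows that $y_1\ge cy$. In particular, $y_1>y_0$ and $\alpha(y_1)=1$. Lemma 3 now yields
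$$
\kappa y/2\le C\big(T/\sqrt y+\sqrt{T\log T}\,\big),
$$
whence $T\ge cy^{3/2}$. By (8), the fraction in (14) is at most $D(y)+o(1)$. The required bound follows.

{\it Upper bound for $p<1$.} Fix a small $x>0$ and take $y_1=xy$, $y_2=y-1$, $b=(1+x)V'(y)$, $\eta=1$, $T=y^2$. Now $V'$ increases, and (a)--(c) hold with some $\beta$ depending on $x$. Moreover,
$$
\log g(y_2)\sim-py\,\frac{1-x^{1/p}}{1+x}.
$$
Truncate $\Pi(\Lambda)$ as before and let $x\to0$.

{\it Lower bound for $p<1$.} Fix a small $\zeta>0$. If $\alpha(y)\le1-2\zeta$, then by Lemma 2(ii)
$$
\delta\ge c\zeta^2\exp\{-\widetilde V(y)/\widetilde V'(y)\}=n^{-p+o(1)}.
$$
Otherwise let $s\ge y_0$ be the least point with $\alpha(s-\log2)\ge1+\zeta$. Then $s\le(1+C\zeta)y$, and for large $n$
$$
g(s)\ge c_*\exp\{-(1+\zeta)\widetilde V(s)/\widetilde V'(s-\log2)\}\ge n^{-p-C\zeta}.
$$
If $g(s)>1$, increase $s$ until $g(s)=1$. Lemma 2(i) at the point $s$ gives $\delta\ge c\zeta n^{-p-C\zeta}$. Let $\zeta\to0$. The theorem is proved.

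\head{Corollary 1} {\it Let $(W_p)$ hold with $p\ne1$. Then $\Delta_n^*=n^{-\kappa/(1-\kappa)+o(1)}$, and this rate is attained by mixed Poisson sizes.}

\head{Proof} Consider the mixed Poisson size constructed above for the bound $k$ in place of $n$. By Theorem 1 it has error at most $C\delta_k$ and mean at most $Ck\delta_k$, where $\delta_k=k^{-\kappa+o(1)}$; if $p>1$, then $\delta_k\asymp\Delta_k$. Conversely, if $\E N\le n$, then $\PP(N>k)\le n/k$, so that
$$
\Delta_n^*\ge\Delta_k-n/k.\eqno(15)
$$
Take $k=\lfloor n^{1/(1-\kappa)-x}\rfloor$ for the upper bound and $k=\lfloor n^{1/(1-\kappa)+x}\rfloor$ in (15), and let $x\downarrow0$. The corollary is proved.

\head{Corollary 2} {\it For the normal distribution
$$
\Delta_n\asymp\frac{(\log n)^{7/4}}{\sqrt n},\qquad\Delta_n^*\asymp\frac{(\log n)^{7/2}}n.
$$
The second order is attained by mixed Poisson sizes.}

\head{Proof} For the standard normal law put $x_n=V(\log n)$. Then $x_n^2=2\log n-\log\log n+O(1)$. By the asymptotics of Mills' ratio, $1/V'(s)=x+O(1/x)$ at $x=V(s)$. Only the points $x\asymp x_n$ matter in the definition of $D$. Hence
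$$
D(\log n)=\max_xx(x_n-x)+O(1)=\tfrac12\log n-\tfrac14\log\log n+O(1),
$$
and Theorem 2 gives the first relation. For the second, repeat the proof of Corollary 1 with $k=\lfloor Kn^2(\log n)^{-7/2}\rfloor$. Then $\Delta_k\asymp K^{-1/2}n^{-1}(\log n)^{7/2}$ and $k\Delta_k\asymp K^{1/2}n$. A small $K$ gives the upper bound, and a large $K$ in (15) gives the lower one. The corollary is proved.

\section{Asymptotically non-random sizes and max-compound Cox processes}

We now drop the constraints of Section 4 and require instead that $N_n/n\Longrightarrow1$. Then $M_{N_n}$ has the limit law $H_0$ under the classical normalization. By the convergence of types theorem, any constants with $\Delta(N_n;a,b)\to0$ satisfy
$$
b\sim V'(\log n),\qquad a=V(\log n)+o(b).\eqno(16)
$$

\head{Theorem 3} {\it Let $\eps_n\to0$ be an arbitrary positive sequence.
\begin{itemize}
\item[\rm(i)] Under $(A_q)$ there are mixed Poisson sizes with $N_n/n\Longrightarrow1$ and $\Delta(N_n)\le\exp\{-\eps_n\log^qn\}$ for large $n$. Under $(W_p)$ with $p>1$ the bound can be replaced by $\exp\{-n^{\eps_n}\}$.
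\item[\rm(ii)] Under $(W_p)$, any sizes with $N_n/n\Longrightarrow1$ satisfy $\Delta(N_n)\ge n^{-o(1)}$ if $p<1$, and $\Delta(N_n)\ge\exp\{-n^{o(1)}\}$ if $p>1$.
\end{itemize}}

\head{Proof} (i) Let $y=\log n$. We may assume that $\eps_n\ge y^{-q/2}$. Put
$$
h=4\eps_ny^q,\quad\eta=\sqrt{\eps_n},\quad y_1=y-h,\quad y_2=y+h,\quad a=V(y),\quad b=(1+\eta)V'(y),
$$
and $T=g(y_1)$. By $(A_q)$, $\alpha=1-\eta+O(\eps_n)$ in the rectangle. So $e^{h/2}\le T\le e^h$ and $g(y_2)\le e^{-h/2}$, and Theorem 1 gives the error $O(e^{-h/2})$. Also,
$$
\E e^{-u\Lambda/n}=e^{-g(y-\log u)}+o(1)\to e^{-u},\qquad u>0,\eqno(17)
$$
so that $\Lambda/n\Longrightarrow1$ and $\Pi(\Lambda)/n\Longrightarrow1$. Under $(W_p)$ with $p>1$ take $q=1$. Since $V'$ decreases, (a) holds for arbitrarily large $y_2$, and $g(y_2)\to0$ as $y_2\to\infty$. So the error can be made $O(e^{-cT\sqrt\eta})$, where $T\ge n^{2\eps_n}$.

(ii) By (16) we may assume that $\alpha(y)\to1$ and $g(y)\to1$. Fix a small $x>0$. If $p<1$, apply Lemma 2(i) at $s=(1+x)y$, where $n^{-2x}\le g(s)\le2$. If $p>1$, apply it at $s=(1-x)y$, where $1/2\le g(s)\le n^{2x}$. In both cases $\zeta$ can be taken independent of $n$. We obtain $\delta\ge c(x)n^{-2x}$ and $\delta\ge c(x)\exp\{-2n^{2x}\}$, respectively. The theorem is proved.

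\smallskip

The sizes in Theorem 3 are chosen separately for each $n$. If they must be the values of one counting process, monotonicity in time imposes a new restriction.

\head{Theorem 4} {\it Let $(W_p)$ hold with $p>1$. If $0<\gamma<p/(p-1)$, there is a Cox process $N(t)$ with $\Lambda(t)/t\Longrightarrow1$ and
$$
\Delta(N(t))=O(t^{-\gamma}),\qquad t\to\infty.\eqno(18)
$$
If $\gamma>p/(p-1)$, then $(18)$ fails for every nondecreasing process of sample sizes with $N(t)/t\Longrightarrow1$.}

\head{Proof} Let $\gamma<p/(p-1)$. For large $s$ apply Theorem 1 with
$$
y_1=s,\qquad T=s^2,\qquad\eta=s^{-1/2},\qquad b=(1+\eta)V'(s),\qquad\beta=1/3,
$$
and with $y_2=y_2(s)$ defined by $V(y_2)=a+\gamma sb$. The conditions are checked as in Theorem 2, and $0<\Re\alpha\le1-\eta/3$ in the whole rectangle. We obtain r.v.'s $\Lambda_s$ with the error $O(e^{-\gamma s})$. Put $t(s)=s^2e^s$. Since $\eta\log T\to0$, the argument (17) shows that $\Lambda_s/t(s)\Longrightarrow1$. Differentiation in $s$ gives
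$$
a'/b\to1,\qquad sb'/b\to-(1-1/p).
$$
Hence $y_2(s)$ increases. Also $y_2(s)\le Cs$, by regular variation.

We show that $\Lambda_s$ is almost stochastically increasing. Write $V(y+i\pi)=V_1(y)+iV_2(y)$ and $\varphi=V_2(y)/b\in(0,\pi-\pi\eta/3]$. Let $J_s=e^sJ$, with $J$ from (7). This is a sum of exponential jumps with means $e^y$, $s\le y\le y_2(s)$, which occur with the intensity $\rho_s(y)dy/\pi$, where
$$
\rho_s(y)=e^{(a-V_1(y))/b}\sin\varphi.
$$
In this range
$$
\frac{\partial\log\rho_s(y)}{\partial s}=\frac{a'}b+\frac{b'}b\Big(\frac{V_1(y)-a}b-\varphi\cot\varphi\Big)\ge1-\gamma\Big(1-\frac1p\Big)-o(1)>0,
$$
because the expression in the first parentheses is at most $\gamma s+C/\eta$.

Let $s^+=s+s^{-1/4}$ and $B=s^{3/2}$. By the last inequality, the jumps of $J_s$ with $y\ge s^+$ can be included among those of $J_{s^+}$. The other jumps have total intensity $O(B)$ and means at most $2e^s$, so their sum exceeds $CBe^s$ with probability at most $e^{-B}$. On the other hand, $t(s^+)-t(s)\ge s^{1/4}Be^s$. Using (7) and the increase of the truncation level $e^{y_2(s)}$, we get
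$$
\PP(\Lambda_s>x)\le\PP(\Lambda_{s^+}>x)+e^{-cs^{3/2}}\quad\text{for all }x.\eqno(19)
$$

Take a large $s_1$ and put $s_{k+1}=s_k^+$. Realize all $\Lambda_{s_k}$ as nondecreasing functions of one uniform r.v. Let $\Lambda(t)=0$ for $t<t(s_1)$, and
$$
\Lambda(t)=\max_{j\le k}\Lambda_{s_j},\qquad t(s_k)\le t<t(s_{k+1}).
$$
Then $\PP(\Lambda(t)>x)=\max_{j\le k}\PP(\Lambda_{s_j}>x)$. If $y_2(s_j)\le s_k$, then $\Lambda_{s_j}\le\Lambda_{s_k}$. The other indices satisfy $s_j\ge cs_k$, and their number is $O(s_k^{5/4})$. By (19), the d.f.'s of $\Lambda(t)$ and $\Lambda_{s_k}$, and hence their Laplace transforms, differ by $O(\exp\{-cs_k^{3/2}\})$. Since $t\sim t(s_k)$, we have $\Lambda(t)/t\Longrightarrow1$ and $\Delta(N(t))\le t^{-\gamma+o(1)}$. A slightly larger initial $\gamma$ gives (18).

Conversely, let a nondecreasing process with $N(t)/t\Longrightarrow1$ satisfy (18) with the constants $a(t)$, $b(t)$. Fix $0<\gamma_1<\gamma$ and $x>0$, and put $y=\log t$, $t_1=t^{1+x}$, $z=a(t)+\gamma_1yb(t)$. Then
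$$
\PP(M_{N(t_1)}>z)\ge\PP(M_{N(t)}>z)\sim t^{-\gamma_1}.
$$
Hence $z\le a(t_1)+(\gamma_1y+\log2)b(t_1)$ for large $t$. Divide by $yV'(y)$ and use (16) to obtain
$$
\gamma_1\big(1-(1+x)^{1/p-1}\big)\le p\big((1+x)^{1/p}-1\big).
$$
Letting $x\to0$ and $\gamma_1\to\gamma$ gives $\gamma(1-1/p)\le1$. The theorem is proved.

\head{Remark 1} The power rates rely on rare large values of $N$. Let $(W_p)$ hold with $p>1$, and suppose that both $N_n/n\Longrightarrow1$ and $\E N_n=O(n)$. Truncation at $n^{1+x}$ changes the error by $O(n^{-x})$. After truncation, (16) and Lemma 2(ii) bound the error from below by $n^{-x_1+o(1)}$, where $x_1=p((1+x)^{1/p}-1)<x$. Since $x>0$ is arbitrary, $\Delta(N_n)\ge n^{-o(1)}$. Accordingly, the size constructed in Corollary 2 under $\E N\le n$ typically takes values $n^{1/2+o(1)}$.

\section{Limit laws for which the Poisson size can be improved upon}

Now let $\tau$ be arbitrary. No analyticity is needed in this section. We assume only that the error for the Poisson size has a leading term: for some $a_n$, $b_n>0$ and positive $\eps_n\to0$,
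$$
\PP(M_{\Pi(n)}\le a_n+b_nx)=H_\tau(x)+\eps_n\phi(H_\tau(x))+o(\eps_n)\eqno(20)
$$
uniformly in $x$, where $\phi$ is continuous on $[0,1]$ and $\phi(0)=\phi(1)=0$. Expansions of this kind are the usual outcome of second-order regular variation \cite{dHR,ChengJiang}.

\head{Theorem 5} {\it If $-1<\tau\le1$, then for every $F$ satisfying $(20)$ there are mixed Poisson sizes with $N_n/n\Longrightarrow1$ and $\Delta(N_n)=o(\eps_n)$. If $\tau\le-1$ or $\tau>1$, there is an $F$ satisfying $(20)$ such that $\liminf\Delta(N_n)/\eps_n>0$ for all sample sizes with $N_n/n\Longrightarrow1$.}

\head{Proof} Write $\eps=\eps_n$, $w=w(x)=-\log H_\tau(x)$ and
$$
\psi_\eta(u)=\big((1-\eta)u^{-\tau}+\eta\big)^{-1/\tau}.
$$
For $\tau=0$ all formulas are understood as limits. We have $e^{-\psi_\eta(w)}=H_\tau((1-\eta)x)$ for $0<w<\infty$. Locally uniformly in $u>0$, together with derivatives,
$$
\psi_\eta(u)=u-\eta u(u^\tau-1)/\tau+O(\eta^2),\qquad\eta\to0.\eqno(21)
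$$

{\it The case $-1<\tau\le1$.} For $0<\eta<1$ the function $\psi_\eta$ is positive on $(0,\infty)$ and maps the upper half-plane into itself. So it is a Bernstein function \cite[Theorem 6.2]{SSV}, and $e^{-\psi_\eta}$ is the Laplace transform of a sub-probability measure $\mu$ on $[0,\infty)$.

The functions $e^{-u}P(u)$, with $P$ a polynomial, are dense in $C_0[0,\infty)$, since a measure annihilating them has zero Laplace transform. Fix $\zeta>0$ and a polynomial $P$ of degree at most $d$, $d\ge1$, with $P(0)=0$ and $|e^{-u}P(u)-\phi(e^{-u})|\le\zeta$. If $\tau<1$, take $\eta=\eps^{1-r}$, where $0<r<1$ and $1-r+(1+r)\tau>0$. If $\tau=1$, take $\eta=\eps^{1/d}$ and $r=1$. Let $I_i=(1+(2i+1)h,1+(2i+2)h)$, $0\le i\le d$. We claim that for some $h=h_n\to0$
$$
\eps h^{-d}\big/\min_i\mu(I_i)\to0.\eqno(22)
$$
If $\tau<1$, then by (21) the Laplace transform of $\eta^{-1}(\lambda-1)^2\mu(d\lambda)$ tends to $(1+\tau)u^{\tau-1}e^{-u}$. This is the transform of a positive multiple of the density $(\lambda-1)^{-\tau}$ on $(1,\infty)$. So $\liminf\mu(I_i)/\eta>0$ for every fixed $h$, and (22) holds if $h\to0$ slowly enough. If $\tau=1$, then $\mu$ is compound Poisson with rate $1/\eta$ and exponential jumps of mean $\eta/(1-\eta)$. In this case (22) with $h=\sqrt\eta$ follows from the central limit theorem.

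Let $\lambda_i$ be independent r.v.'s with the laws $\mu(\,\cdot\cap I_i)/\mu(I_i)$. For $1\le j\le d$ the divided difference of $\lambda\mapsto e^{-u\lambda}$ at $\lambda_0,\ldots,\lambda_j$ tends to $(-u)^je^{-u}/j!$ uniformly in $u\ge0$, by the mean value theorem. Its expectation is the Laplace transform of a signed measure of total mass zero, whose density with respect to $\mu$ is bounded by $h^{-j}/\min_i\mu(I_i)$. By (22), a linear combination $\sigma$ of these measures satisfies $\eps|\sigma|\le\mu$ for large $n$, and its Laplace transform tends uniformly to $e^{-u}P(u)$.

Next consider $Q(s)=e^{-\psi_\eta(u)}-s$, where $u=-\log s$. By the choice of $\eta$, we have $(1+u)\eta(u^\tau-1)/\tau\to0$ uniformly for $\eps^{1+r}\le u\le2\log(1/\eps)$. In this range
$$
Q'(s)=\psi_\eta'(u)e^{u-\psi_\eta(u)}-1=o(1).
$$
Outside it $Q=o(\eps)$ by monotonicity. Hence $Q(s_1)-Q(s_2)=o(\eps)$ whenever $s_1-s_2=O(\eps)$. For the same reason $\mu$ has mass $1-o(\eps)$, and $e^{-\psi_\eta(w)}=H_\tau((1-\eta)x)+o(\eps)$ uniformly over all real $x$.

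Let $\Lambda_n/n$ have the law $\mu-\eps\sigma$, with the missing mass placed at 1. Then $\Lambda_n/n\Longrightarrow1$. Put $z=n(1-F(a_n+b_nx))$. By (20), $e^{-z}-e^{-w}=\eps\phi(e^{-w})+o(\eps)$. Therefore, uniformly in $x$,
\begin{align*}
\PP(M_{\Pi(\Lambda_n)}\le a_n+b_nx)&=e^{-\psi_\eta(z)}-\eps e^{-z}P(z)+o(\eps)\\
&=H_\tau((1-\eta)x)+\eps\big[\phi(e^{-w})-e^{-z}P(z)\big]+o(\eps).
\end{align*}
The expression in brackets is at most $\zeta+o(1)$ in modulus. A diagonal choice of $\zeta\to0$ proves the first statement.

{\it The case $\tau\le-1$ or $\tau>1$.} Define $F$ by $w(x)=v+v^{3/2}$, $v=-\log F(x)$, and choose $a_n,b_n$ so that $nw(a_n+b_nx)=w(x)$. Then $u=-n\log F(a_n+b_nx)$ satisfies
$$
w=u+\eps u^{3/2},\qquad\eps=n^{-1/2}.
$$
Hence (20) holds with $\phi(s)=s|\log s|^{3/2}$.

Suppose that $N_n/n\Longrightarrow1$ and $\Delta(N_n)=o(\eps)$ along a subsequence. By the convergence of types theorem, the approximating d.f. is obtained from $H_\tau$ by an affine change of $x$ tending to the identity. So it can be written as $\exp\{-k\psi_\eta(w)\}$, where $k\to1$ and $\eta\to0$; now $\eta$ may have either sign.

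If $\tau\le-1$, compare the right endpoints of the two laws. For $\eta>0$ the approximating law has mass of order $\eta^{1/|\tau|}$ beyond the endpoint of $F$. For $\eta<0$ its own endpoint corresponds to $u\sim|\eta|^{1/|\tau|}$, and is exceeded by the maximum with probability $1-\E e^{-uN_n/n}\ge cu$. Thus $\eta=o(\eps)$ if $\tau\le-1$.

In both cases (21) gives, for every fixed $u>0$ and $\xi=N_n/n-k$,
$$
\E e^{-u\xi}=1-\eps u^{3/2}+\eta u(u^\tau-1)/\tau+o(\eps+|\eta|).
$$
The second difference of the left-hand side with step $h$ is $\E e^{-u\xi}(1-e^{-h\xi})^2$. As a function $f$ of $u$, it is nonnegative and satisfies $f(u)^2\le f(u-v)f(u+v)$ for $0<v<u$. Divide by $\eps+|\eta|$, pass to the limit along a subsequence, and then divide by $h^2$ and let $h\to0$. Both properties are inherited by
$$
f(u)=-\tfrac34k_1u^{-1/2}+k_2(1+\tau)u^{\tau-1},\qquad k_1\ge0,\quad k_1+|k_2|=1.
$$
If $\tau\le-1$, then $k_2=0$ and $f<0$, a contradiction. If $\tau>1$, nonnegativity near zero forces $k_1=0$ and $k_2=1$. But $u^{\tau-1}$ is strictly log-concave, which contradicts the second property. The theorem is proved.

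\end{document}
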